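\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\mb}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\w}{\mb w}
\newcommand{\h}{\mb h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NC}{$\mc{NC}$}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mar}{mar}

\title{Neural Collapse with Normalized Features and Many Classes:\\
Uniformity of Local Minimizers and a Sharp Temperature Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With features and classifiers on the unit sphere, the cross-entropy loss has no spurious local minima when the dimension $d$ exceeds the number of classes $K$ and the temperature parameter $\tau$ is below about $2d$. Yaras et al.\ conjectured that this persists for $d\ll K$, with minimizers spread uniformly over the sphere. We show that the conjecture is false as stated, but true in the many-class limit at moderate $\tau$. For every $d\ge4$ and $\tau$ up to a small power of $d$, every local minimizer has loss within $O(1/K)$ of the optimum, and its features and classifiers become aligned and uniformly distributed as $K\to\infty$. For larger $\tau$, we construct spurious local minimizers from quadratic forms over finite fields. Their loss exceeds the optimum by an exponential factor, and they lose $(1-o(1))\tau/d$ of the margin. We prove that no local minimizer loses more, to leading order. Thus, when $\log K=o(\tau)$, the threshold for all local minimizers to have asymptotically optimal margin is $\tau\asymp d$. Exact variability collapse holds for every $K$ when $\tau\le(d-1)/2$. With $N$ samples, it persists up to $\tau\asymp d^2/\log N$.
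\end{abstract}

\section{Introduction}

Classifiers that are trained well past zero error tend to end in the same last-layer geometry, known as \emph{Neural Collapse} (\NC) \cite{papyan}. It has three parts.
\begin{itemize}[leftmargin=*]
\item \textbf{(NC1) Variability collapse:} all samples of a class share one feature.
\item \textbf{(NC2) Maximal separation:} the class features are as far apart as possible. For $K\le d+1$ they form a simplex equiangular tight frame (ETF).
\item \textbf{(NC3) Self-duality:} each classifier coincides with the feature of its class.
\end{itemize}
The usual setting for a theory of \NC\ is the unconstrained feature model (UFM) \cite{mixon,fang}, in which the features are free variables. In this model, with all vectors normalized, Yaras, Wang, Zhu, Balzano and Qu \cite{yaras} showed that every local minimizer of the cross-entropy (CE) loss exhibits \NC. Their theorem assumes $d>K$ and, roughly, $\tau<2(d-2)$, where $\tau$ multiplies the logits.

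\paragraph{Motivations \& contributions.}
Normalization is most common in face recognition, retrieval and contrastive learning, where $K$ is far larger than $d$. For this regime, \cite{yaras} conjectured that the landscape stays benign and that the solutions are uniform on the sphere. They also asked for a finite-sample analysis of uniformity. We obtain the following answers.
\begin{itemize}[leftmargin=*]
\item \emph{The conjecture holds as $K\to\infty$ at moderate $\tau$.} In a fixed dimension, every local minimizer is within $O(1/K)$ of optimal in loss, alignment and uniformity (Theorem~\ref{thm:unif}). This covers each $d\ge4$ when $\tau$ is small enough, and each $\tau$ when $d$ is large enough.
\item \emph{The conjecture fails as stated.} Spurious local minimizers exist already at $\tau\approx d^{2/3}$, well inside the range allowed in \cite{yaras} (Theorem~\ref{thm:bad}).
\item \emph{The worst local minimizer is governed by $\tau/d$.} We bound the loss of all local minimizers for arbitrary $K$ (Theorem~\ref{thm:all}). Our spurious minimizers attain the resulting margin bound, including its leading constant.
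\item \emph{Variability collapse outlasts maximal separation.} Far beyond the threshold $\tau\asymp d$, every local minimizer is still exactly collapsed and has zero training error (Theorem~\ref{thm:cold}).
\end{itemize}

\paragraph{Prior arts and related works.}
The landscape theorems of \cite{zhu,yaras} use a direction orthogonal to all classifiers, which is generally unavailable once $K\ge d$. The closest works with many classes concern \emph{global} minimizers. Lu and Steinerberger \cite{lu} proved that these equidistribute as $K\to\infty$ when features and classifiers are tied. Wang and Isola \cite{wang} introduced alignment and uniformity for contrastive losses; see also \cite{liu}. Jiang et al.\ \cite{jiang} showed that, as $\tau\to\infty$, global minimizers maximize the one-vs-rest distance, and they obtained NC1 and NC3 under further conditions. Alcala et al.\ \cite{alcala} characterized these maximizers for $d+2\le K\le2d$. Our results concern all second-order critical points at finite $\tau$, with untied features and classifiers.

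Several of our tools have precedents. Averaging a Hessian over random tangent directions is how Mei et al.\ \cite{mei} bound the local optima of low-rank semidefinite programs. Our main test direction is the parallel coupling from stochastic analysis on manifolds, applied to one class at a time. The conformal fields in Appendix~\ref{app:cold} are familiar from synchronization on spheres \cite{markdahl}. Locally optimal spherical codes are studied in \cite{cohn}, and Fourier analysis on Cayley graphs of Reed--Muller codes appears in \cite{barak}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\avg$ for an arithmetic mean, and $\sigma$ for the uniform probability measure on $\mathbb S^{d-1}$. Logarithms are natural. The letters $c_0$ and $C$ denote small and large positive absolute constants, and $C$ may change from line to line.

\section{Nonconvex Formulation with Many Classes}

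\subsection{The Problem over the Product of Spheres}
There are $K\ge2$ classes with $n$ samples each. Sample $i\in[N]$, where $N=nK$, has label $y_i$. As in \cite{yaras}, we study
\begin{equation}\label{eq:f}
\min_{\mb W,\mb H}\ f(\mb W,\mb H):=\frac1N\sum_{i=1}^N\Big(\log\sum_{j=1}^Ke^{\tau\ip{\w_j}{\h_i}}-\tau\ip{\w_{y_i}}{\h_i}\Big)
\quad\text{s.t.}\quad \w_j,\h_i\in\mathbb S^{d-1},
\end{equation}
and we denote the minimum by $f^\star$. Set
\[
c_{ij}=\ip{\w_j}{\h_i},\qquad s_i=c_{iy_i},\qquad m_{ij}=s_i-c_{ij},\qquad
\mar(\mb W,\mb H)=\min_i\min_{j\ne y_i}m_{ij}.
\]
The margin is at most the one-vs-rest distance of $\mb W$, which is at most $1$ when $K\ge d+2$ \cite{jiang,alcala}. A margin close to $1$ is therefore a quantitative form of NC2. If $m_{ij}=t$ for all $i$ and all $j\ne y_i$, the loss equals
\[
F(t):=\log\big(1+(K-1)e^{-\tau t}\big).
\]
The simplex ETF value $F(K/(K-1))$ is a lower bound for $f$ \cite[Theorem 3.1]{yaras}. This holds in every dimension, since $\R^d$ embeds in a larger space.

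\subsection{Riemannian Derivatives}
Let $p_{ij}=e^{\tau c_{ij}}/\sum_le^{\tau c_{il}}$, and let $\E_i$ and $\Var_i$ denote the mean and variance over $j$ under these weights. Put
\[
\ell_i=1-p_{iy_i},\qquad \bar c_i=\E_ic_{ij},\qquad b_i=s_i-\bar c_i .
\]
The Riemannian gradient in $\h_i$ vanishes if and only if
\begin{equation}\label{eq:first}
\w_{y_i}-\E_i\w_j=b_i\h_i .
\end{equation}
Let $\mb\Delta$ consist of tangent vectors $\mb\xi_j\perp\w_j$ and $\mb\eta_i\perp\h_i$. Along the geodesic with velocity $\mb\Delta$, the first two derivatives of $c_{ij}$ are
\[
D_{ij}=\ip{\mb\xi_j}{\h_i}+\ip{\w_j}{\mb\eta_i},\qquad
R_{ij}=2\ip{\mb\xi_j}{\mb\eta_i}-c_{ij}\big(\|\mb\xi_j\|^2+\|\mb\eta_i\|^2\big).
\]
The chain rule gives
\begin{equation}\label{eq:hess}
\mc H(\mb\Delta):=\frac N\tau\Hess f[\mb\Delta,\mb\Delta]
=\sum_{i=1}^N\Big(\tau\Var_i(D_{ij})+\sum_{j\ne y_i}p_{ij}(R_{ij}-R_{iy_i})\Big).
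\end{equation}
A \emph{second-order critical point} has zero gradient and $\mc H\ge0$. Every local minimizer is such a point. When NC1 holds we index samples by their class and write $\h_k$, $c_{kj}$, $p_{kj}$, and so on.

\section{Main Theoretical Analysis}

\subsection{A Bound for Any Number of Classes}
We begin with an estimate that supports the limit theorem and that our counterexamples will match. Define
\[
\gamma:=1-\frac{\tau+1/(4\tau)}{d-2}.
\]

\begin{theorem}[All Local Minimizers]\label{thm:all}
Let $d\ge3$. At every point with $f>F(\gamma)$,
\begin{equation}\label{eq:neg}
\lambda_{\min}(\Hess f)\le-\frac{f-F(\gamma)}{N+K}.
\end{equation}
Hence every second-order critical point has $f\le F(\gamma)$. If $\tau\le(d-1)/2$, such a point also satisfies the following.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item NC1 holds exactly, and $b_i>0$ for all $i$.
\item If $K\ge d$, then
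\[
\avg_k\|\w_k-\h_k\|^2+\avg_{j\ne k}\big(\ip{\w_j}{\w_k}^2+\ip{\h_j}{\h_k}^2\big)\le C\,\frac{\tau+\tau^{-2}}d .
\]
\item If $\tau\gamma>\log(2K^2)$, then $\mar(\mb W,\mb H)\ge\gamma-\log(2K^2)/\tau>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:all}. We move one classifier in a random direction and carry its features along by parallel transport. Because the sphere is positively curved, this draws the features toward their classifier at a rate proportional to $d-2$. The cost from the convexity of the loss is only proportional to $\tau$.

The constants are usable in practice. For $d=512$ and $\tau=64$, the values used in \cite{arcface}, every local minimizer is collapsed and has zero training error for all $K\le10^{12}$. At $K=10^6$ its margin exceeds $0.43$.

\subsection{Uniformity in a Fixed Dimension}
For fixed $d$ and $\tau$, the gap between $F(\gamma)$ and the simplex value does not vanish as $K\to\infty$. The next theorem identifies the true limit and shows that every local minimizer reaches it. Let $Z=\int e^{\tau\ip{\mb x}{\mb y}}\,d\sigma(\mb y)$, which does not depend on the unit vector $\mb x$.

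\begin{theorem}[Asymptotically Benign Landscape]\label{thm:unif}
There are absolute constants $c_0,C>0$ with the following property. Let $d\ge4$, $0<\tau\le c_0d^{1/13}$ and $K\ge100\,d\,e^{2\tau}$, and put $\epsilon_K=C\tau e^\tau/K$. Then every second-order critical point of Problem~\eqref{eq:f} satisfies NC1 and the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Optimality:} $|f-(\log(KZ)-\tau)|\le\epsilon_K$. In particular, $f\le f^\star+2\epsilon_K$.
\item \textbf{Self-duality:} $\tau\avg_k\|\w_k-\h_k\|^2\le\epsilon_K$.
\item \textbf{Uniformity:} $Z\le\avg_{j,k}e^{\tau\ip{\w_j}{\w_k}}\le(1+\epsilon_K)Z$, and the same holds for the $\h_k$.
\end{itemize}
As $K\to\infty$ with $d$ and $\tau$ fixed, the empirical measures of the classifiers and of the features converge weakly to $\sigma$ along any sequence of second-order critical points.
\end{theorem}

The third quantity is the uniformity metric of \cite{wang}, up to a logarithm and an additive constant. The proof is in Appendix~\ref{app:unif}. Summed over the classes, our test directions produce the spherical Laplacian of $e^{\tau\ip{\mb x}{\mb y}}$, which is a negative definite kernel. Two things prevent an immediate conclusion: the softmax denominators vary between classes, and the kernel pairs features with classifiers. We bound both effects in terms of the very quantities being estimated, so that no error of order $1/d$ remains.

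\subsection{Spurious Local Minimizers}

\begin{theorem}[Failure of the Conjecture]\label{thm:bad}
For each $\epsilon\in(0,1)$ there is $q_0$ such that the following holds. Let $q\ge q_0$ be a power of $2$, let $m\ge3$ and $n\ge1$, and set
\[
d=q^m-1,\qquad K=q^{m(m+1)/2}.
\]
There is an explicit configuration, with $\h_i=\w_{y_i}$ for all $i$, that is a local minimizer of Problem~\eqref{eq:f} for every $\tau\ge(1+\epsilon)d/q$. It is strict up to a common rotation, and
\[
\mar(\mb W,\mb H)=1-\frac{q^{m-1}-1}{q^m-1},\qquad
f(\mb W,\mb H)\ge e^{(1-\epsilon)\tau/q}f^\star .
\]
\end{theorem}

The classifiers are the sign patterns of the quadratic forms on $\F_q^m$; see Appendix~\ref{app:bad}. We note three consequences.
\begin{itemize}[leftmargin=*]
\item \emph{The landscape is not benign for $d\ll K$.} The case $m=3$ gives spurious minimizers with $K=(d+1)^2$ and $\tau\approx d^{2/3}$. They satisfy NC1 and NC3 exactly, so neither property detects them.
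\item \emph{The margin bound is sharp.} Suppose $d\to\infty$, $\tau\le(d-1)/2$ and $\log K=o(\tau^2/d)$. By Theorem~\ref{thm:all}(c), every local minimizer has
\[
1-\mar(\mb W,\mb H)\le(1+o(1))\,\tau/d .
\]
Theorem~\ref{thm:bad}, with $q\to\infty$, $\epsilon\to0$ slowly and $\tau=(1+\epsilon)d/q$, satisfies these hypotheses and gives equality.
\item \emph{The threshold is $\tau\asymp d$.} If $\log K=o(\tau)$ and $\tau=o(d)$, all local minimizers have margin at least $1-o(1)$. The condition $\tau=o(d)$ cannot be relaxed to $\tau=td$ for any $t>0$. Indeed, fix a large $q\ge2/t$ and let $m\to\infty$. Then $\log K=O(\log^2d)$, while the margin tends to $1-1/q$.
\end{itemize}

\subsection{Variability Collapse beyond the Threshold}

\begin{theorem}[Large Temperature Parameter]\label{thm:cold}
There is an absolute constant $c_0>0$ such that, if $d\ge3$ and $(d-1)/2\le\tau\le c_0d^2/\log N$, every second-order critical point of Problem~\eqref{eq:f} satisfies NC1 and has $p_{iy_i}>1/2$ for all $i$.
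\end{theorem}

In this range a spurious minimizer may have a poor margin, but it cannot misclassify a sample or split a class. The proof is in Appendix~\ref{app:cold}.

\section{Conclusion \& Discussion}
With many classes, the quality of the local minimizers depends on how $\tau$ compares with $d$. For moderate $\tau$ they all approach the uniform, self-dual optimum. For larger $\tau$, spurious minimizers appear and can lose about $\tau/d$ of the margin. Our results leave the following questions open.

\paragraph{The range of uniformity.}
We have not optimized the exponent $1/13$. Theorem~\ref{thm:unif} also excludes $d=2,3$, and hence the planar experiment of \cite{yaras}. It bounds the suboptimality of local minimizers but does not say that they are exactly optimal.

\paragraph{Training dynamics.}
Inequality~\eqref{eq:neg} holds at noncritical points too. Any method that reaches $\lambda_{\min}(\Hess f)\ge-\delta$, such as the Riemannian trust-region method \cite{boumal}, therefore attains $f\le F(\gamma)+(N+K)\delta$. We do not know how likely a random initialization is to lead to a minimizer as poor as those of Theorem~\ref{thm:bad}.

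\paragraph{Arbitrarily large $\tau$.}
It remains open whether $d\ge C\log N$ forces NC1 at every value of $\tau$.

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\paragraph{Organization of the appendices.}
Appendix~\ref{app:pre} evaluates the Hessian along two basic families of directions. Appendices~\ref{app:all}--\ref{app:cold} prove the four theorems in order. The construction in Appendix~\ref{app:bad} can be read independently of the others.

\section{Preliminaries}\label{app:pre}
Throughout, $d\ge3$ and
\[
\theta(c):=\tau c-\frac{\tau^2}{d-1}(1-c^2).
\]
For each sample, let $\mb T_i$ be a rotation that takes $\w_{y_i}$ to $\h_i$, acts in a plane containing both vectors, and fixes the orthogonal complement of that plane. If $\mb\xi$ is a standard Gaussian vector in $\w_{y_i}^\perp$, then $\mb T_i\mb\xi$ is a standard Gaussian vector in $\h_i^\perp$, and
\begin{equation}\label{eq:T}
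\E\ip{\mb\xi}{\mb T_i\mb\xi}=d-2+s_i,\qquad
\ip{\mb\xi}{\h_i}+\ip{\w_{y_i}}{\mb T_i\mb\xi}=0 .
\end{equation}
The second identity holds because $(\mb T_i+\mb T_i^{-1})\w_{y_i}=2s_i\w_{y_i}$.

\begin{lemma}[Moving One Class]\label{lem:class}
Fix any feasible point and a class $k$. Let $\mb\Delta_k$ be the random direction in which $\mb\xi_k$ is a standard Gaussian vector in $\w_k^\perp$, $\mb\eta_i=\mb T_i\mb\xi_k$ whenever $y_i=k$, and all other components vanish. Then
\[
\E\,\mc H(\mb\Delta_k)\le-\frac{d-1}\tau\Big(\sum_{i:y_i=k}\sum_{j\ne k}p_{ij}\theta(c_{ij})+\sum_{i:y_i\ne k}p_{ik}\theta(c_{ik})\Big)-2(d-2)\sum_{i:y_i=k}\ell_i(1-s_i).
\]
Consequently,
\begin{equation}\label{eq:sum}
\sum_k\E\,\mc H(\mb\Delta_k)\le-2\sum_i\sum_{j\ne y_i}p_{ij}\Big(\frac{d-1}\tau\theta(c_{ij})+(d-2)(1-s_i)\Big).
\end{equation}
\end{lemma}
\begin{proof}
If $y_i=k$, then \eqref{eq:T} gives $D_{ik}=0$ and $\E R_{ik}=2(d-2)(1-s_i)$. If exactly one of $y_i$ and $j$ equals $k$, then $\E D_{ij}^2=1-c_{ij}^2$ and $\E R_{ij}=-(d-1)c_{ij}$. All other $D_{ij}$ and $R_{ij}$ vanish. Substitute these values in \eqref{eq:hess} and use $\Var_i(D_{ij})\le\E_iD_{ij}^2$.
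\end{proof}

\begin{lemma}[Moving One Feature]\label{lem:feature}
At a critical point, let $\mb\eta$ be a standard Gaussian vector in $\h_i^\perp$ and put $V_i=\E\Var_i\ip{\w_j}{\mb\eta}$. Then
\begin{equation}\label{eq:V}
0\le V_i=s_i^2-\E_ic_{ij}^2\le b_i(s_i+\bar c_i)\le2|b_i| .
\end{equation}
If $b_i>0$ for all $i$, then NC1 holds.
\end{lemma}
\begin{proof}
By \eqref{eq:first}, the vectors $\E_i\w_j$ and $\w_{y_i}$ have the same projection onto $\h_i^\perp$. Hence $V_i=\E_i(1-c_{ij}^2)-(1-s_i^2)$, and \eqref{eq:V} follows from $\E_ic_{ij}^2\ge\bar c_i^2$.

The function $L(\h)=\log\sum_je^{\tau\ip{\w_j-\w_{y_i}}{\h}}$ is convex on $\R^d$, and $\nabla L(\h_i)=-\tau b_i\h_i$. So $L(\h)\ge L(\h_i)+\tau b_i(1-\ip{\h_i}{\h})$. If $b_i>0$, then $\h_i$ is the unique minimizer of $L$ on the sphere. Since $L$ depends on $i$ only through $y_i$, NC1 follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

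\paragraph{Negative curvature.}
Since $1-m_{ij}=1-s_i+c_{ij}$ and $-\tau c^2-c\le1/(4\tau)$,
\[
-\frac{d-1}\tau\theta(c_{ij})-(d-2)(1-s_i)
=\tau-\tau c_{ij}^2-c_{ij}-(d-2)(1-m_{ij})\le(d-2)(m_{ij}-\gamma).
\]
The sample loss $L_i=\log(1+\sum_{j\ne y_i}e^{-\tau m_{ij}})$ is convex in the $m_{ij}$, with partial derivatives $-\tau p_{ij}$. Comparing with the point where all these margins equal $\gamma$ gives
\[
\tau\sum_{j\ne y_i}p_{ij}(m_{ij}-\gamma)\le F(\gamma)-L_i .
\]
Thus \eqref{eq:sum} yields $\sum_k\E\Hess f[\mb\Delta_k,\mb\Delta_k]\le2(d-2)(F(\gamma)-f)$. Since $\sum_k\E\|\mb\Delta_k\|^2=(d-1)(N+K)$ and $2(d-2)\ge d-1$, we obtain \eqref{eq:neg}.

\paragraph{Part (a).}
Moving only $\h_i$, in a Gaussian direction, gives
\[
0\le\tau V_i+(d-1)b_i\le b_i\big(\tau(s_i+\bar c_i)+d-1\big).
\]
If $b_i<0$, then $\bar c_i>s_i\ge-1$, so the last factor exceeds $d-1-2\tau\ge0$. This is a contradiction.

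If $b_i=0$, then \eqref{eq:first} writes the unit vector $\w_{y_i}$ as a convex combination of all the $\w_j$ with positive weights. So all classifiers are equal. Choose a unit vector $\mb a$ orthogonal to $\w_{y_i}$ and $\h_i$. Set $\mb\xi_{y_i}=\mb a$ and $\mb\eta_i=t\mb a$, with all other components zero. Sample $i$ contributes $(1-1/K)(s_i-2t)$ to \eqref{eq:hess}, and the other contributions do not depend on $t$. For large $t$ the Hessian form is negative, again a contradiction. Hence all $b_i$ are positive, and Lemma~\ref{lem:feature} applies.

\paragraph{Part (b).}
Let $U_k(t)=t^{-1}\log\avg_{j\ne k}e^{-tm_{kj}}$, with $k$ fixed in the average. Then $f=\avg_kF(-U_k(\tau))$. As $F$ is convex and decreasing, $f\le F(\gamma)$ implies $\avg_kU_k(\tau)\le-\gamma$.

Let $\bar m_k$ and $v_k$ be the mean and variance of $m_{kj}$ for uniform $j\ne k$, and put $t_0=\min(\tau,1)$. On $[0,1]$, the second derivative of $tU_k(t)$ is a variance under weights that are at least $e^{-2}$ times the uniform weights. It is therefore at least $e^{-2}v_k$. Since $U_k$ is increasing,
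\[
U_k(\tau)\ge U_k(t_0)\ge-\bar m_k+t_0v_k/(2e^2).
\]
Write $\bar\w=\avg_k\w_k$ and $\bar\h=\avg_k\h_k$, and let
\[
S=\avg_k\|(\w_k-\bar\w)-(\h_k-\bar\h)\|^2+\|\bar\w\|^2+\|\bar\h\|^2
=2-2\big(\avg_ks_k-\ip{\bar\w}{\bar\h}\big).
\]
Then $\avg_k\bar m_k=\frac K{K-1}(1-S/2)$. Combining these facts,
\[
\frac S2+\frac{t_0}{2e^2}\avg_kv_k\le1-\gamma+\frac1{K-1}.
\]
So $S+\avg_kv_k\le C(\tau+\tau^{-2})/d$. Now $\avg_k\|\w_k-\h_k\|^2\le2S$. The mean of $c_{kj}$ over $j\ne k$ is $(K\ip{\bar\w}{\h_k}-s_k)/(K-1)$, so the mean of $c_{kj}^2$ over all pairs $j\ne k$ is at most $\avg_kv_k+8S+2/(K-1)^2$. Finally, $\ip{\w_j}{\w_k}$ and $\ip{\h_j}{\h_k}$ differ from $c_{kj}$ by at most $\|\w_k-\h_k\|$ and $\|\w_j-\h_j\|$, respectively. This proves (b).

\paragraph{Part (c).}
By (a), each class loss satisfies $L_k\le Kf\le K^2e^{-\tau\gamma}\le1/2$. Hence, for $j\ne k$,
\[
e^{-\tau m_{kj}}\le e^{L_k}-1\le2K^2e^{-\tau\gamma}.
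\]
Taking logarithms completes the proof.\qed

\section{Proof of Theorem~\ref{thm:unif}}\label{app:unif}

Fix a second-order critical point. For small $c_0$ we have $\tau\le(d-1)/2$, so Theorem~\ref{thm:all}(a,b) applies. We also have $\beta:=\tau^2/(d-1)\le1$ and
\begin{equation}\label{eq:own}
p_{kk}\le e^{2\tau}/K\le1/(100d).
\end{equation}
The even moments of a coordinate under $\sigma$ are at most those of $\mc N(0,1/d)$, so $1\le Z\le e^{\beta}$.

\subsection{Two Positive Definite Kernels}
Let $\kappa(c)=e^{\tau c}/Z$, $A=\kappa-1$ and $B=\kappa\theta$, regarded as kernels on the sphere through $c=\ip{\mb x}{\mb y}$. By the Funk--Hecke formula, $A=\sum_{l\ge1}g_lG_l$, where $G_l$ is the reproducing kernel of the spherical harmonics of degree $l$ and $g_l=I_{l+d/2-1}(\tau)/I_{d/2-1}(\tau)>0$. Direct differentiation shows that $-(d-1)B$ is the spherical Laplacian of $\kappa$. Therefore
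\[
B=\sum_{l\ge1}\frac{l(l+d-2)}{d-1}\,g_lG_l,\qquad\text{and so}\qquad 0\preceq A\preceq B .
\]
For signed measures, write $\ip\mu\nu_B=\iint B\,d\mu\,d\nu$ and $\|\mu\|_B^2=\ip\mu\mu_B$, and likewise for $A$. From now on $\mu$ and $\nu$ are the empirical measures of the $\w_k$ and the $\h_k$. Set
\[
u_k=\avg_j\kappa(c_{kj}),\qquad \mb\delta_k=\h_k-\w_k,\qquad T=\tau\avg_k\|\mb\delta_k\|^2,
\]
so that $p_{kj}=\kappa(c_{kj})/(Ku_k)$.

\subsection{Control of Every Class}

\begin{lemma}\label{lem:small}
If $c_0$ is small enough, then for every $k$,
\begin{equation}\label{eq:small}
|u_k-1|\le0.01,\qquad \avg_j(|A|+|B|)(\ip{\h_j}{\h_k})\le0.01 .
\end{equation}
Moreover, $\|\mu-\nu\|_B^2\le1.01\,T$.
\end{lemma}

\begin{proof}
\textbf{Step 1: reduction to three averages.}
Put $\omega(z)=|z|e^{\max(z,0)}$, so that $|e^z-1|\le\omega(z)$. With $z=\tau c$,
\[
B'=\tau\kappa\Big(\theta+1+\frac{2z}{d-1}\Big),\qquad
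B''=\tau^2\kappa\Big(\theta+2+\frac{4z+2}{d-1}\Big).
\]
Since $|\theta-z|\le\beta$ for $|c|\le1$, it follows that
\begin{equation}\label{eq:AB}
|A|+|B|+|B'/\tau-1|\le C(\beta+\omega(z)),\qquad |B''|\le C\tau^2(1+\omega(z)).
\end{equation}
For $t\in[0,1]$ let $\mb x_k=\w_k+t\mb\delta_k$, and define
\[
X_0=\max_k\avg_j\omega(\tau c_{kj}),\quad
X=\max_{t,k}\avg_j\omega(\tau\ip{\mb x_j}{\mb x_k}),\quad
Y=\max_{t,\|\mb e\|=1}\avg_j\ip{\mb e}{\mb x_j}^2 .
\]
By \eqref{eq:AB}, both quantities in \eqref{eq:small} are at most $C(\beta+X_0+X)$.

Because $\beta\le1$, the Taylor coefficients of $B(c)-B(0)$ are nonnegative. Hence $B(\ip{\mb x}{\mb y})-B(0)=\ip{\Phi(\mb x)}{\Phi(\mb y)}$ for a smooth map $\Phi$ from $\R^d$ to a Hilbert space. As $\mu-\nu$ has total mass zero, $\|\mu-\nu\|_B=\|\avg_k(\Phi(\h_k)-\Phi(\w_k))\|$. This is at most $\max_t\|\frac{d}{dt}\avg_k\Phi(\mb x_k)\|$. Therefore
\begin{align*}
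\|\mu-\nu\|_B^2&\le\max_t\avg_{j,k}\Big(B'(\ip{\mb x_j}{\mb x_k})\ip{\mb\delta_j}{\mb\delta_k}
+B''(\ip{\mb x_j}{\mb x_k})\ip{\mb\delta_k}{\mb x_j}\ip{\mb\delta_j}{\mb x_k}\Big)\\
&\le\big(1+C(\beta+X)+C\tau(X+Y)\big)\,T .
\end{align*}
The last step uses \eqref{eq:AB}, the inequality $2|ab|\le a^2+b^2$, and symmetry in $j,k$. So it suffices to make
\begin{equation}\label{eq:goal}
\beta+X_0+(1+\tau)X+\tau Y
\end{equation}
smaller than a suitable absolute constant. Since $X_0,X\le\tau e^\tau$ and $Y\le1$, this is automatic for $\tau\le\tau_0$, where $\tau_0>0$ is absolute. Assume from now on that $\tau\ge\tau_0$.

\textbf{Step 2: using second-order criticality.}
Put $\varepsilon=\tau(\tau/d)^{1/4}$. Then $\tau^2\varepsilon\le c_0^{13/4}$, so $\varepsilon$ and $\tau\varepsilon$ are also as small as we wish. Moreover, $\beta+\tau/d\le C\varepsilon$.

By Theorem~\ref{thm:all}(b), the matrices $\avg_j\w_j\w_j^\top$ and $\avg_j\h_j\h_j^\top$ have squared Frobenius norm at most $C\tau/d$. Hence $Y\le C\sqrt{\tau/d}$, and for every unit vector $\mb e$,
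\begin{equation}\label{eq:lin}
\tau\avg_j|\ip{\mb e}{\w_j}|+\tau\avg_j|\ip{\mb e}{\h_j}|\le C\varepsilon .
\end{equation}
Jensen's inequality now gives $u_k\ge e^{-C\varepsilon}/Z\ge1/2$ for all $k$. By Lemma~\ref{lem:class},
\[
\sum_{j\ne k}p_{kj}\theta(c_{kj})+\sum_{j\ne k}p_{jk}\theta(c_{jk})\le0 .
\]
In any negative term we have $\tau c\le\beta\le1$, so its weight is at most $2e/K$. By \eqref{eq:lin}, the negative terms have total size at most $C\varepsilon$. The same must then hold for the positive terms. Adding the term $j=k$ by means of \eqref{eq:own}, we obtain $\E_k\tau|c_{kj}|\le C\varepsilon$.

Next, $1/(Zu_k)=\E_ke^{-\tau c_{kj}}\ge e^{-C\varepsilon}$. So
\[
\avg_j\tau|c_{kj}|e^{\tau c_{kj}}=Zu_k\,\E_k\tau|c_{kj}|\le C\varepsilon .
\]
Together with \eqref{eq:lin}, this gives $X_0\le C\varepsilon$.

\textbf{Step 3: using first-order criticality.}
We have $\|\E_k\w_j\|\le2(\|\bar\w\|+\avg_j|A(c_{kj})|)\le C\varepsilon$. Since $b_k>0$, equation~\eqref{eq:first} says that $\h_k$ is the normalization of $\w_k-\E_k\w_j$. Thus $\|\mb\delta_k\|\le C\varepsilon$ for all $k$, and
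\[
|\tau\ip{\mb x_j}{\mb x_k}-\tau c_{kj}|\le C\tau\varepsilon\le1 .
\]
For $|r|\le1$ we have $\omega(z+r)\le C(\omega(z)+|r|)$, so $X\le C\tau\varepsilon$. The quantity \eqref{eq:goal} is therefore at most $C\tau^2\varepsilon\le Cc_0^{13/4}$.
\end{proof}

\subsection{Completion of the Proof}
Let $E=\|\mu\|_B^2$ and $r(\mb x)=\avg_jB(\ip{\mb x}{\w_j})$. By Cauchy--Schwarz and the row-sum bound in \eqref{eq:small},
\[
\int r^2\,d\nu=\ip\mu{r\nu}_B\le\sqrt E\,\|r\nu\|_B\le\sqrt E\,\Big(0.01\int r^2\,d\nu\Big)^{1/2}.
\]
The same argument applies to $A\preceq B$. Hence
\begin{equation}\label{eq:L2}
\avg_kr(\h_k)^2\le0.01E,\qquad \avg_k(u_k-1)^2\le0.01E .
\end{equation}
The left side of \eqref{eq:sum} is nonnegative. On its right side, use $1-s_k=\|\mb\delta_k\|^2/2$, $\ell_k\ge0.99$ and $(d-2)/(d-1)\ge2/3$. Then add the missing terms $p_{kk}\theta(s_k)\le2\tau e^\tau/K$. This gives
\[
\avg_k\frac{r(\h_k)}{u_k}+0.33\,T\le\frac{2\tau e^\tau}K .
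\]
On the other hand, Lemma~\ref{lem:small} and \eqref{eq:L2} give
\[
\avg_k\frac{r(\h_k)}{u_k}=E-\ip\mu{\mu-\nu}_B-\avg_k\frac{r(\h_k)(u_k-1)}{u_k}\ge0.98E-\sqrt{1.01\,ET}.
\]
Since $1.01<4\cdot0.98\cdot0.33$, we conclude that $E+T\le C\tau e^\tau/K$.

This proves self-duality. It also gives $\|\mu\|_A^2+\|\nu\|_A^2\le C\tau e^\tau/K$, which is the uniformity statement. For the loss, we have
\[
f=\log(KZ)-\tau+\frac T2+\avg_k\log u_k,\qquad
|\avg_k\log u_k|\le|\ip\mu\nu_A|+\avg_k(u_k-1)^2\le C(E+T).
\]
A global minimizer is itself second-order critical, so the same estimate holds for $f^\star$. Finally, all $g_l$ are positive. Thus, as $K\to\infty$, the integrals of each nonconstant spherical harmonic against $\mu$ and $\nu$ tend to zero. This is weak convergence to $\sigma$.\qed

\section{Proof of Theorem~\ref{thm:bad}}\label{app:bad}

In this section $o(\cdot)$ refers to $q\to\infty$, uniformly in $m\ge3$ and $\tau\ge d/q$.

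\subsection{The Configuration}
Let $\psi(t)=(-1)^{\operatorname{Tr}t}$ be the canonical additive character of $\F_q$. It satisfies $\psi(t^2)=\psi(t)$. Index the coordinates of $\R^d$ by $a\in\F_q^m\setminus\{0\}$. To each quadratic form $Q(a)=\sum_{i\le j}Q_{ij}a_ia_j$ associate the sign vector $\mb z_Q=(\psi(Q(a)))_a$. Since $Q(ta)=t^2Q(a)$ and squaring is a bijection of $\F_q$, only $Q=0$ gives the all-ones vector $\mb1$. These vectors therefore form a group $\mc C$ of order $K$ under the entrywise product $\circ$. We index the classes by $\mb x\in\mc C$, and we place the classifier and all features of class $\mb x$ at $\w_{\mb x}=\mb x/\sqrt d$.

We use the classification of quadratic forms in characteristic two \cite[Theorem 6.30]{lidl}. After a linear change of variables, $Q$ is one of the following:
\begin{itemize}[leftmargin=*]
\item $a_1a_2+\dots+a_{2k-1}a_{2k}$;
\item the same form plus $a_{2k+1}^2$;
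\item the same form plus $a_{2k-1}^2+ta_{2k}^2$, where $\operatorname{Tr}t=1$.
\end{itemize}
The sum of $\psi(Q(a))$ over $\F_q^m$ equals $q^{m-k}$, $0$ and $-q^{m-k}$ in the three cases. Hence the largest value of $c(\mb z)=\ip{\mb z}{\mb1}/d$ on $\mc C\setminus\{\mb1\}$ is
\[
c_*=\frac{q^{m-1}-1}{q^m-1}\le\frac1q .
\]
It is attained exactly by products of two independent linear forms. We call these elements the \emph{top shell}. All other values are at most $c_*-1/(2q)$. This proves the formula for the margin.

We have $f\ge\log(1+e^{-\tau(1-c_*)})\ge\frac12e^{-\tau(1-c_*)}$. By Hoeffding's inequality and a union bound, there are $K$ normalized sign vectors with pairwise inner products at most $\rho=2\sqrt{(\log K)/d}$. So $f^\star\le Ke^{-\tau(1-\rho)}$. Now $\log K=o(d/q^2)$, which gives $\rho=o(1/q)$ and $\log(2K)=o(\tau/q)$. Hence $f/f^\star\ge e^{(1-o(1))\tau/q}$.

It remains to prove local minimality. Let $\pi$ be the distribution on $\mc C\setminus\{\mb1\}$ proportional to $e^{\tau c(\mb z)}$. Its mass outside the top shell is at most $Ke^{-\tau/(2q)}=o(1/q)$. All $\ell_i$ have a common value $\ell\le Ke^{-\tau/2}=o(1)$. The group $\mathrm{GL}_m(\F_q)$ preserves $\pi$ and is transitive on the coordinates. So $\E_\pi\mb z=\hat c\,\mb1$, where $\hat c=\E_\pi c(\mb z)\le1/q$. The matrix of softmax weights between classes is symmetric. It follows that the Euclidean gradient in every classifier and every feature is parallel to that vector. The configuration is thus a critical point.

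\subsection{Fourier Decomposition of the Hessian}
Split the samples into $n$ groups, each with one sample per class. Then \eqref{eq:hess} is a sum of $n$ copies of one form $\mc H_1(\mb\xi,\mb\eta)$, all with the same $\mb\xi$. Let $\mb x$ be uniform on $\mc C$, let $\mb z\sim\pi$ be independent of it, and put $\mb y=\mb x\circ\mb z$. The pair $(\mb x,\mb y)$ is exchangeable. Since $D_{iy_i}=0$, we have $\Var_i(D_{ij})\ge(1-\ell)\E_iD_{ij}^2$. With $\tau'=(1-\ell)\tau$, this gives
\begin{align*}
\frac{\mc H_1}{K\ell}\ge{}&\tau'\,\E\big(\ip{\mb\xi_{\mb y}}{\w_{\mb x}}+\ip{\w_{\mb y}}{\mb\eta_{\mb x}}\big)^2+2\E\ip{\mb\xi_{\mb y}}{\mb\eta_{\mb x}}\\
&-\hat c\,\E\big(\|\mb\xi_{\mb x}\|^2+\|\mb\eta_{\mb x}\|^2\big)+\E\|\mb\xi_{\mb x}-\mb\eta_{\mb x}\|^2 .
\end{align*}
Write $\mb\xi=\mb\alpha+\mb\beta$ and $\mb\eta=\mb\alpha-\mb\beta$. Inside the first square, the $\mb\alpha$ part is symmetric in $(\mb x,\mb y)$ and the $\mb\beta$ part is antisymmetric, so they are orthogonal. Dropping the latter and using $\E\ip{\mb\beta_{\mb x}}{\mb\beta_{\mb y}}\le\E\|\mb\beta_{\mb x}\|^2$, we get
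\begin{equation}\label{eq:split}
\frac{\mc H_1}{K\ell}\ge\mc G(\mb\alpha)+2(1-\hat c)\E\|\mb\beta_{\mb x}\|^2,
\end{equation}
where
\[
\mc G(\mb\alpha)=\tau'\,\E\big(\ip{\mb\alpha_{\mb y}}{\w_{\mb x}}+\ip{\mb\alpha_{\mb x}}{\w_{\mb y}}\big)^2+2\E\ip{\mb\alpha_{\mb x}}{\mb\alpha_{\mb y}}-2\hat c\,\E\|\mb\alpha_{\mb x}\|^2 .
\]
Expand $\mb\alpha_{\mb x}=\mb x\circ\sum_\chi\chi(\mb x)\mb v_\chi$ over the characters $\chi:\mc C\to\{\pm1\}$. Tangency means that each $\mb v_\chi$ is orthogonal to $\mb1$. By orthogonality of characters, $\mc G(\mb\alpha)=2\sum_\chi\mc G_\chi(\mb v_\chi)$, where
\begin{equation}\label{eq:block}
\mc G_\chi(\mb v)=\frac{\tau'}d\,\E_\pi\big[(1+\chi(\mb z))\ip{\mb v}{\mb z}^2\big]+\sum_av_a^2\big(\E_\pi[\chi(\mb z)z_a]-\hat c\big).
\end{equation}

The characters are $\chi_S(\mb z_Q)=\psi(\sum_{i\le j}S_{ij}Q_{ij})$, where $S$ ranges over the symmetric $m\times m$ matrices over $\F_q$. The coordinate $z_a$ is the character with $S=aa^\top$, and these matrices are distinct for distinct $a$. Call $\{a,b\}$, with $a\ne b$, an \emph{$S$-pair} if $S=aa^\top+bb^\top$.

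For an $S$-pair we have $\chi_S=z_az_b$. Thus $(1+\chi_S)(z_a-z_b)=0$ and $\E_\pi[\chi_Sz_a]=\E_\pi[\chi_Sz_b]=\hat c$. So $\mb e_a-\mb e_b$ lies in the kernel of the matrix of $\mc G_{\chi_S}$. The corresponding field is $\mb\alpha_{\mb x}=x_b\mb e_a-x_a\mb e_b$, an infinitesimal rotation. Call $\mb v$ \emph{$S$-reduced} if $\mb v\perp\mb1$ and $v_a=v_b$ for every $S$-pair. We will show that $\mc G_{\chi_S}$ is positive definite on $S$-reduced vectors.

\subsection{A Spectral Estimate}
Let $\pi_0$ be the law of $\mb z_Q$ for $Q(a)=(u^\top a)(u'^\top a)$, where $u,u'$ are independent and uniform in $\F_q^m$. For this form, $\chi_S(\mb z_Q)=\psi(u^\top Su')$. Hence
\begin{equation}\label{eq:rank}
\E_{\pi_0}\chi_S=q^{-\rk S},\qquad
\E_{\pi_0}\big[\chi_S\ip{\mb v}{\mb z}^2\big]=\mb v^\top\mb M_S\mb v,\qquad
\mb M_S(a,b):=q^{-\rk(S+aa^\top+bb^\top)} .
\end{equation}

\begin{lemma}\label{lem:spec}
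We have $\mb M_0\succeq(1-1/q)\mb I$. For every $S$ and every $S$-reduced $\mb v$, we have $\mb v^\top\mb M_S\mb v\ge-5q^{-1/2}\|\mb v\|^2$.
\end{lemma}

\begin{proof}
The indicator matrix of an equivalence relation is positive semidefinite. The first claim therefore follows from
\[
\mb M_0(a,b)=q^{-2}+(q^{-1}-q^{-2})\,1[\F_qa=\F_qb]+(1-q^{-1})\,1[a=b].
\]
Now let $S$ have rank $r\ge1$ and range $U$. The formula $(Su,Su')=u^\top Su'$ defines a nondegenerate symmetric form on $U$. In characteristic two, $(a,a)=\lambda(a)^2$ for a linear functional $\lambda$ on $U$. The rank of $S+aa^\top$ is $r+1$ if $a\notin U$, is $r-1$ if $a\in U$ and $\lambda(a)=1$, and is $r$ otherwise. We split $\mb M_S$ into three blocks.

\textbf{Case 1: $a,b\notin U$.}
The matrix $S+aa^\top$ has range $U_a=U+\F_qa$. Its functional $\lambda_a$ extends $\lambda$ and satisfies $\lambda_a(a)=1$. So $\rk(S+aa^\top+bb^\top)$ equals $r+2$ if $U_a\ne U_b$, equals $r$ if $(U_a,\lambda_a)=(U_b,\lambda_b)$, and equals $r+1$ otherwise. This block is a nonnegative combination of indicator matrices of equivalence relations. Its contribution is nonnegative.

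\textbf{Case 2: $a\notin U$ and $b\in U$.}
Here $\mb M_S(a,b)=g(b)/q$ with $g(b)=q^{-\rk(S+bb^\top)}$. At most $q^{r-1}$ points of $U$ have $\lambda(b)=1$, so $\sum_{b\in U}g(b)^2\le(1+q)q^{-r}$. Since $\mb v\perp\mb1$, we have $|\sum_{a\notin U}v_a|\le q^{r/2}\|\mb v\|$. This block and its transpose together contribute at least
\[
-\frac{2\sqrt{1+q}}q\|\mb v\|^2\ge-3q^{-1/2}\|\mb v\|^2 .
\]

\textbf{Case 3: $a,b\in U$.}
By a Schur complement, $\rk(S+aa^\top+bb^\top)$ equals $r$ minus the nullity of
\[
\begin{bmatrix}(1+\lambda(a))^2&(a,b)\\(a,b)&(1+\lambda(b))^2\end{bmatrix}.
\]
The block is therefore $q^{-r}\big(\mb J+(q-1)\mb E_1+(q^2-q)\mb E_2\big)$, where $\mb J$ is the all-ones matrix and
\[
\mb E_1(a,b)=1\big[(a,b)=(1+\lambda(a))(1+\lambda(b))\big],\qquad
\mb E_2(a,b)=1\big[\lambda(a)=\lambda(b)=1,\ (a,b)=0\big].
\]
Consider a space of dimension $k\ge2$ with a nondegenerate symmetric form, and let $\mb O$ be the matrix of the orthogonality relation on its one-dimensional subspaces. It has constant row sums. Counting points in one hyperplane and in the intersection of two shows that $\mb O^2-q^{k-2}\mb I$ is a multiple of $\mb J$. Hence $\mb O\succeq-q^{(k-2)/2}\mb I$.

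The vectors $a\oplus(1+\lambda(a))\in U\oplus\F_q$ lie on an affine hyperplane that misses the origin, so no two are proportional. Thus $\mb E_1$ is a principal submatrix of such an $\mb O$ with $k=r+1$. Likewise, for $r\ge2$, the matrix $\mb E_2$ is a principal submatrix with $k=r$, padded with zeros. It follows that
\[
q^{-r}(q-1)\mb E_1\succeq-q^{(1-r)/2}\mb I,\qquad q^{-r}(q^2-q)\mb E_2\succeq-q^{(2-r)/2}\mb I .
\]
These bounds are at least $-q^{-1/2}\mb I$ when $r\ge2$ and $r\ge3$, respectively. In the remaining cases, a nonzero entry forces $S+aa^\top+bb^\top=0$. Then $\{a,b\}$ is an $S$-pair and $v_av_b\ge0$. In every case this block contributes at least $-2q^{-1/2}\|\mb v\|^2$.
\end{proof}

\subsection{Positive Curvature}
Let $\mb v$ be $S$-reduced. By \eqref{eq:rank} and Lemma~\ref{lem:spec},
\[
\E_{\pi_0}\big[(1+\chi_S)\ip{\mb v}{\mb z}^2\big]\ge(1-6q^{-1/2})\|\mb v\|^2,\qquad \E_{\pi_0}[\chi_Sz_a]\ge0 .
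\]
We transfer these bounds to $\pi$. Conditioned on $u,u'$ being linearly independent, $\pi_0$ is uniform on the top shell. Dependence has probability $O(q^{-2})$. So $\pi$ and $\pi_0$ differ by $o(1/q)$ in total variation, and $\E_\pi[\chi_Sz_a]\ge-o(1/q)$.

If $u,u'$ are dependent, then $Q=L^2$ for a linear form $L$, and $z_a=\psi(L(a))$. When $L=0$ we have $\ip{\mb v}{\mb z}=0$. Conditioned on $L\ne0$, the form $L$ is uniform, and Parseval's identity gives $\E\ip{\mb v}{\mb z}^2\le2\|\mb v\|^2$. Dependent pairs thus contribute $O(q^{-2})\|\mb v\|^2$ to the first expectation. Its integrand is nonnegative, and $\pi$ spreads mass $1-o(1)$ uniformly over the top shell. Hence
\[
\E_\pi\big[(1+\chi_S)\ip{\mb v}{\mb z}^2\big]\ge(1-o(1))\|\mb v\|^2 .
\]
Substituting in \eqref{eq:block},
\[
\mc G_{\chi_S}(\mb v)\ge\Big((1-o(1))\frac\tau d-\frac{1+o(1)}q\Big)\|\mb v\|^2 .
\]
The coefficient is positive when $\tau\ge(1+\epsilon)d/q$ and $q\ge q_0(\epsilon)$.

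By \eqref{eq:split}, the Hessian is positive semidefinite and vanishes only along common infinitesimal rotations. So $f$ has a nondegenerate minimum on a slice transverse to the rotation orbit. Every nearby point can be rotated into this slice, and $f$ is rotation invariant. The configuration is therefore a local minimizer, strict up to rotation.\qed

\section{Proof of Theorem~\ref{thm:cold}}\label{app:cold}

Let $\Lambda=\sum_i\ell_i$ and $L=\log(2eNK)\le C\log N$. For small $c_0$, the hypothesis forces $d\ge\max(L,10)$. It suffices to show $\Lambda<1/2$. Indeed, this gives $p_{iy_i}>1/2$ and hence $b_i>0$ for all $i$, so Lemma~\ref{lem:feature} yields NC1. Suppose instead that $\Lambda\ge1/2$. We derive incompatible lower and upper bounds on $\sum_i|b_i|$.

\paragraph{Lower bound.}
Take independent standard Gaussian vectors $\mb\xi_k\in\w_k^\perp$, and let $\mb\eta_i=t\mb T_i\mb\xi_{y_i}$ with $t=4\tau/(d-3)\ge1$. By \eqref{eq:V},
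\[
\E\Var_i(D_{ij})\le2\,\E\,\E_i\ip{\mb\xi_j-\mb\xi_{y_i}}{\h_i}^2+2t^2V_i\le4\ell_i+4t^2|b_i| .
\]
Using \eqref{eq:T} in \eqref{eq:hess}, we obtain
\[
0\le\sum_i\Big(4\tau\ell_i+4\tau t^2|b_i|-2t(d-3)\ell_i+(d-1)(1+t^2)b_i\Big).
\]
Since $d-1\le2\tau$, this gives
\begin{equation}\label{eq:lower}
\Lambda\le2t^2\sum_i|b_i| .
\end{equation}

\paragraph{Upper bound.}
Take a single standard Gaussian vector $\mb g\in\R^d$, and set
\[
\mb\xi_j=\mb g-\ip{\mb g}{\w_j}\w_j,\qquad \mb\eta_i=\bar c_i\big(\mb g-\ip{\mb g}{\h_i}\h_i\big).
\]
Then
\begin{align*}
D_{ij}&=(1-\bar c_i^2)\ip{\mb g}{\h_i}-(c_{ij}-\bar c_i)\ip{\mb g}{\w_j+\bar c_i\h_i},\\
\E R_{ij}&=2\bar c_i(d-2+c_{ij}^2)-(d-1)(1+\bar c_i^2)c_{ij}.
\end{align*}
The first term of $D_{ij}$ does not depend on $j$, so $\E\Var_i(D_{ij})\le4\Var_i(c_{ij})$. Hence
\[
0\le\sum_i\Big(4\tau\Var_i(c_{ij})-2\bar c_iV_i+(d-1)(1+\bar c_i^2)b_i\Big).
\]
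Write $b_i^\pm$ for the positive and negative parts of $b_i$. By \eqref{eq:V},
\begin{equation}\label{eq:mob}
(d-5)\sum_ib_i^-\le(2d+2)\sum_ib_i^++4\tau\sum_i\Var_i(c_{ij}).
\end{equation}
We have $\tau m_{ij}=\log(p_{iy_i}/p_{ij})$, and $x\log^2x\le1-x$ on $(0,1]$. Therefore
\[
\tau b_i^+\le\sum_{j\ne y_i}p_{ij}\log\frac e{p_{ij}},\qquad
\tau^2\Var_i(c_{ij})=\Var_i(\log p_{ij})\le\ell_i+\sum_{j\ne y_i}p_{ij}\log^2\frac e{p_{ij}} .
\]
Both $\log$ and $\log^2$ are concave on $[e,\infty)$. Apply Jensen's inequality with the weights $p_{ij}/\Lambda$ on the pairs with $j\ne y_i$, and use $eNK/\Lambda\le e^L$. This gives
\[
\sum_ib_i^+\le\frac{\Lambda L}\tau,\qquad \tau\sum_i\Var_i(c_{ij})\le\frac{2\Lambda L^2}\tau .
\]
Since $d\ge\max(L,10)$, inequality~\eqref{eq:mob} yields $\sum_i|b_i|\le C\Lambda L/\tau$. Combined with \eqref{eq:lower}, this gives $1\le C\tau L/d^2\le Cc_0$, which is false for small $c_0$.\qed

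\end{document}
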